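# The role of the bandwidth in least-squares image denoising with nonlocal total variation regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the regularized local least-squares estimate of Franke et al. [5], the bandwidth $g$ of the smoothness term enters the leading error terms only through $\lambda g^2$, where $\lambda$ is the regularization parameter. We ask whether $g$ ever matters on its own, and show that it does for images and the absolute value penalizer. We consider a pointwise least-squares data term, a regular grid of $N$ pixels in dimension $d\ge2$, and Gaussian noise. The image is piecewise constant on a zero background, and its edges are disjoint convex $C^2$-surfaces of positive curvature. If $g$ is at least two pixel widths and $C\log N\le\lambda\le1/g$, the mean-square error at the pixels has the exact order $\lambda^2g^2+g/\lambda+1/(Ng^{d-1})$. The best rate is $N^{-4/(3d+1)}$, whereas neighbourhoods of bounded size give only $N^{-1/d}$.

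For a planar binary image with one such edge, minimization over binary images has the best rate $N^{-9/14}$. The minimax rate $N^{-2/3}$ is missed for an arithmetic reason. It is attained if the weight of each lattice vector is moved to the shortest lattice vector with the same direction.

## 1 Introduction

Suppose that an image $\mu$ is observed at $N=n^d$ pixels, $d\ge2$, as

$$f_j=\mu(x_j)+\varepsilon_j,\qquad x_j=j/n,\quad j\in I=\{1,\dots,n\}^d,\tag{1}$$

with independent $\mathcal N(0,\sigma^2)$ errors and fixed $\sigma>0$. The denoising framework of Mrázek et al. [15] is based on the target function

$$\sum_{i,j}\Psi_D(|u_i-f_j|^2)\,w_D(|x_i-x_j|^2)+\frac\lambda2\sum_{i,j}\Psi_S(|u_i-u_j|^2)\,w_S(|x_i-x_j|^2).$$

Its smoothness term may compare a pixel with many others, up to a distance given by the bandwidth $g$ of $w_S$. Franke et al. [5] analyse the case of curves and quadratic penalizers; see Kabajah [11] for robust data terms. In their expansion of the mean-square error, a change of $g$ can be offset by a change of $\lambda$. This raises the question whether comparing distant pixels is of any statistical use.

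To isolate this effect, we use a pointwise quadratic data term. We choose the edge-preserving penalizer $\Psi_S(s^2)=|s|$ and the weights $L_g(x)=g^{-d}L(x/g)$, and minimize

$$Q(\mathbf u)=N\sum_{i\in I}(u_i-f_i)^2+\frac\lambda2\sum_{i,j\in\mathbb Z^d}|u_i-u_j|\,L_g(x_i-x_j).\tag{2}$$

To avoid boundary effects, we consider objects on a zero background and set $u_i=0$ for $i\notin I$. The penalty is a nonlocal total variation (compare Gilboa and Osher [6]) whose weights do not depend on the data. The error is measured by $\operatorname{mse}\mathbf u=N^{-1}\sum_{i\in I}\mathrm E(u_i-\mu(x_i))^2$.

For piecewise constant images with smooth, positively curved convex edges, and for $g\ge2/n$ and $C\log N\le\lambda\le1/g$, we prove

$$\operatorname{mse}\mathbf u\asymp\lambda^2g^2+\frac g\lambda+\frac1{Ng^{d-1}}.$$

The first term reflects loss of contrast. The second comes from pixels so close to an edge that their neighbours on the two sides almost balance. The third remains even for large $\lambda$, because a neighbourhood contains only finitely many directions. In the plane, the optimal neighbourhood has a radius of order $n^{1/7}$ pixels and yields the rate $N^{-4/7}$. Section 3 treats binary images.

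The closest earlier results concern total variation denoising on graphs. For nearest neighbours, Hütter and Rigollet [9] obtain the rate $N^{-1/d}$, up to logarithms, for piecewise constant images. They point out that their technique does not profit from smoother edges. Madrid Padilla et al. [14] get the same rate for neighbourhood graphs of random design points. The faster rate $N^{-3/4}$, again up to logarithms, is known for planar images made of axis-parallel rectangles (Chatterjee and Goswami [3], Zhang [18]), but the simulations in [3] show no improvement over $N^{-1/2}$ for a diagonal edge. Boykov and Kolmogorov [1] use large neighbourhoods to approximate Euclidean length, without a noise model. The exponent $2/3$ for smooth planar edges is classical in related models, where it is reached by explicitly fitting the edge (Korostelev and Tsybakov [12], Donoho [4]).

## 2 Asymptotic error bounds

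In this section, we derive matching upper and lower bounds for the minimizer of (2). We assume

(A1) $L$ is nonnegative, bounded and symmetric, vanishes for $|x|>1$, and is bounded away from 0 on $|x|\le\frac12$.

(A2) $\mu=\sum_{l=1}^{l_0}\beta_l1_{A_l}$ with $l_0\ge1$, $\beta_l\ne0$ and convex bodies $A_l\subset(0,1)^d$. Their boundaries are pairwise disjoint $C^2$-surfaces with positive principal curvatures.

Throughout, $N$ is large enough, $g$ and $\lambda>0$ are deterministic, and $2/n\le g\le g_0$ for a small constant $g_0$. Nearest neighbours correspond to $g=2/n$ and $L=1_{\{|x|\le1/2\}}$. The positive constants $c,C,g_0,\dots$ depend only on $d,\sigma,L,l_0$, the $\beta_l$, bounds on the curvatures, and lower bounds on the distances of the surfaces from each other and from the boundary of the cube. The same holds for the constants implied by $\asymp$.

From now on, we measure lengths in pixel widths, so that $A_l$ stands for $nA_l$. We set

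$$m=ng,\qquad\delta=m^{1-d}+\frac m\lambda,\qquad w_z=\frac\lambda{4m^d}L\Big(\frac zm\Big)\quad(z\in\mathbb Z^d\setminus\{0\}),\qquad w_0=0.$$

Note that $\delta/n=1/(Ng^{d-1})+g/\lambda$. Writing $\|\cdot\|$ for the Euclidean norm, we have

$$\frac{Q(\mathbf u)}{2N}=\frac12\|\mathbf u-\mathbf f\|^2+J(\mathbf u),\qquad J(\mathbf u)=\sum_zw_z\sum_{i\in\mathbb Z^d}|\nabla_zu(i)|,\qquad\nabla_zu(i)=u_{i+z^*}-u_i,$$

where $z^*=z$. In Theorem 3.2, we shall instead take $z^*=z/\gcd(z)$. Lemmas 2 and 4 and Proposition 1 hold for both choices. We call the pair $(i,i+z^*)$ a *bond*, and a *crossing bond* if $\nabla_z\mu(i)\ne0$.

Let $\Gamma=\bigcup_l\partial A_l$. In a tube of width $cn$ around $\Gamma$, let $\phi$ be the signed distance to the nearest surface, positive on its inner side, and let $\nu=\operatorname{grad}\phi$. There, for $|z|\le cn$,

$$|\nu(x+z)-\nu(x)|\le C\frac{|z|}n,\qquad|\phi(x+z)-\phi(x)-\nu(x)\cdot z|\le C\frac{|z|^2}n.\tag{3}$$

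On each surface, we also have $|\nu(x)-\nu(y)|\ge c|x-y|/n$. By Blaschke's rolling theorem, $A_l$ is the Minkowski sum of a convex set and a ball of radius $cn$. Project $A_l$ along one of its chords, and call the distance of the projected chord from the boundary of the projection its *depth*. The rolling ball shows that

$$\text{a chord of depth }s\text{ has length at least }c\sqrt{ns}.\tag{4}$$

We first count pixels in layers which may be much thinner than a pixel, using Poisson summation as in classical lattice point problems (compare Hlawka [8]). For a subset $\Omega$ of the unit sphere, $|\Omega|$ denotes its surface measure.

**Lemma 1** *Let $\rho\ge C_1$ and $C_1\rho^2/n\le t\le n/C_1$, with $C_1$ large enough. Let $\Omega^+$ be the $C\rho/n$-neighbourhood of $\Omega$ in the sphere.*

*a) At most $Ctn^{d-1}|\Omega^+|+C(n/\rho)^{d-1}$ pixels satisfy $|\phi(i)|\le t$ and $\nu(i)\in\Omega$.*

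*b) At least $ctn^{d-1}-C(n/\rho)^{d-1}$ pixels of $A_1$ lie within distance $t$ of $\partial A_1$.*

**Proof:** It suffices to consider one surface. Choose a maximal $\rho$-separated set of points $y_s$ on it. Their number is of order $(n/\rho)^{d-1}$, and their normals $\nu_s$ are $c\rho/n$-separated.

By (3), the pixels in a) are covered by at most $C|\Omega^+|(n/\rho)^{d-1}$ ellipsoids centred at points $y_s$, with tangential semi-axes $C\rho$ and normal semi-axis $Ct$. The ellipsoids centred at $y_s+t\nu_s/2$, with semi-axes $c\rho$ and $t/4$, are disjoint and lie in the layer of b).

Take a Schwartz function $\psi\ge0$ with $\psi(0)>0$ and compactly supported Fourier transform. For suitable constants, $C\psi(x/C)$ is a majorant and $c(1-|x|^2)\psi(Cx)$ a minorant of the indicator of the unit ball, and both have positive integral. We rescale them to the ellipsoids and apply Poisson summation. Each ellipsoid then contains between $t\rho^{d-1}(c-CT_s)$ and $Ct\rho^{d-1}(1+T_s)$ lattice points, where $T_s$ is the number of $y\in\mathbb Z^d\setminus\{0\}$ with

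$$|y\cdot\nu_s|\le C/t,\qquad|y-(y\cdot\nu_s)\nu_s|\le C/\rho.$$

As $\rho\ge C_1$, any such $y$ satisfies $|y|\le C/t\le Cn/\rho^2$. Moreover, $\nu_s$ lies within $C/(\rho|y|)$ of $\pm y/|y|$. A given $y$ is therefore counted for at most $C(n/(\rho^2|y|))^{d-1}$ indices $s$. Hence

$$t\rho^{d-1}\sum_sT_s\le Ct\Big(\frac n\rho\Big)^{d-1}\sum_{0<|y|\le C/t}|y|^{1-d}\le C\Big(\frac n\rho\Big)^{d-1},$$

and both assertions follow. ∎

We shall combine this with the union bound

$$\big|\{\nu:|\nu\cdot z|\le t\text{ for some }z\in\mathbb Z^d,\ 0<|z|\le R\}\big|\le C\sum_{0<|z|\le R}\frac t{|z|}\le CtR^{d-1}.\tag{5}$$

**Corollary 1** *Let $C_2n^{-(d-1)/(d+1)}\le\tau<1$, with $C_2$ large enough, and let $\ell=\tau^{-1/(d-1)}$. There is a set $S\subset A_1$ of at least $c\tau n^{d-1}$ pixels within distance $\tau$ of $\partial A_1$, such that $S$ and all the sets $\{z\in\mathbb Z^d:i+z,\ i-z\in A_1\}$, $i\in S$, are $2\ell$-separated.*

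**Proof:** Put $t=\vartheta\tau$ and $\rho=H\ell$. We choose first $\vartheta$ small, then $H$ large, and then $C_2$ so large that $\rho^2/n$ is a sufficiently small multiple of $t$.

Let $\Omega$ consist of the $\nu$ with $|\nu\cdot z|\le2t$ for some lattice vector $0<|z|\le2\ell$. On $\Omega^+$ the same holds with $3t$, so $|\Omega^+|\le C\vartheta$ by (5). Let $S$ consist of the pixels in Lemma 1 b) with $\nu(i)\notin\Omega$. Then

$$|S|\ge\{(c-C\vartheta)\vartheta-CH^{1-d}\}\,\tau n^{d-1}\ge c\tau n^{d-1}.$$

If $i,i+z\in S$ and $|z|\le2\ell$, then (3) gives $|\nu(i)\cdot z|\le2t$, so $z=0$. If $i\in S$ and $i\pm z\in A_1$, convexity gives $|\nu(i)\cdot z|\le t$. Since $\nu(i)\notin\Omega$, two different such $z$ are more than $2\ell$ apart. ∎

For the upper bound, we write most of the noise as a divergence. Set $\varepsilon_i=0$ outside $I$, and let $\nabla_z^TF(i)=F(i-z^*)-F(i)$ be the adjoint of $\nabla_z$. Part b) of the next lemma uses the Pólya urn flow of Levin and Peres [13].

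**Lemma 2** *Let $Z$ be a set of $M\ge1$ nonzero lattice vectors, and let $r\ge2$ be an integer.*

*a) There is a decomposition $\varepsilon=R+\sum_{z\in Z}\nabla_z^TF_z$ with*

$$|F_z(i)|\le C\sqrt{r\log r}/M,\qquad\mathrm ER_i^2\le C/r\qquad\text{for all }i,z.$$

*b) If no line through 0 contains more than half of $Z$, there is one with*

$$|F_z(i)|\le C(\log r)/M,\qquad\mathrm ER_i^2\le C/r^2\qquad\text{for all }i,z.$$

**Proof:** Consider a random finite self-avoiding path from 0, each step of which has a label $z\in Z$ and displacement $z^*$. Let $\pi(x)$ be the probability that it ends at $x$, and $p_z(x)$ the probability that it leaves $x$ by a step labelled $z$. Telescoping along the path gives a decomposition with

$$R_i=\sum_x\pi(x)\varepsilon_{i+x},\qquad F_z(i)=\sum_xp_z(x)\varepsilon_{i+x+z^*}.$$

These variables are centred Gaussian with standard deviations at most $\sigma\|\pi\|$ and $\sigma\|p_z\|$.

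For a), draw $z$ uniformly from $Z$ and make $j$ steps with this label, where $j$ is uniform on $\{0,\dots,r-1\}$. The triangle inequality gives $\|\pi\|\le r^{-1/2}$ and $\|p_z\|\le\sqrt r/M$.

For b), draw $(z,y)$ uniformly from the at least $M^2/2$ linearly independent pairs in $Z^2$. From $sz^*+ty^*$, make a step labelled $z$ with probability $(s+1)/(s+t+2)$, and one labelled $y$ otherwise. After $j$ steps, the position is uniform on $j+1$ points. Stop at an independent time $j<r$, chosen with probability proportional to $j+1$. Given the pair, the endpoint is uniform on $r(r+1)/2$ points, and $\|p_z\|^2\le\sum_{j<r}(j+1)^{-1}$, likewise for $y$. A given vector belongs to the pair with probability at most $4/M$. Hence, unconditionally, $\|\pi\|\le\sqrt2/r$ and $\|p_z\|\le4\sqrt{1+\log r}/M$.

In either case, let $s$ be our bound for the standard deviation of $F_z(i)$, and truncate $F_z(i)$ at $\pm4s\sqrt{\log r}$. The part removed has $L^2$-norm at most $Csr^{-4}$. Adding the divergence of these parts to $R_i$ increases its $L^2$-norm by at most $CMsr^{-4}\le C/r$. ∎

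A *field* is a family $q=(q_z(i))$ of numbers in $[-1,1]$. We write

$$Dq=\sum_zw_z\nabla_z^Tq_z,\qquad P_i(q)=\sum_zw_z|\nabla_z^Tq_z(i)|,\qquad\Delta(q)=J(\mu)-\langle Dq,\mu\rangle,$$

and regard $Dq$ and $P(q)$ as vectors in $\mathbb R^I$. We have $J(\mathbf v)\ge\langle Dq,\mathbf v\rangle$ for all $\mathbf v\in\mathbb R^I$. The defect $\Delta(q)$ depends only on the values of $q$ on crossing bonds, and $Dq$ is a subgradient of $J$ at $\mu$ if $\Delta(q)=0$.

The main step is to show that the other bonds can absorb the noise, except for an amount corresponding to a layer of thickness $\delta$ around $\Gamma$.

**Proposition 1** *Let $C_0\log N\le\lambda\le1/g$, with $C_0$ large enough. For every field $q$, there is a random field $\tilde q$ which equals $q$ on all crossing bonds and satisfies*

$$|\varepsilon_i-(D\tilde q)_i|\le Y_i+C\lambda g+P_i(q),\quad i\in I,\qquad\text{where}\quad\mathrm E\|Y\|^2\le C\delta n^{d-1}.$$

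**Proof:** We repeatedly use $m^2/n\le\lambda g\delta\le\delta$ and $\delta\le m=o(n)$.

a) We localize by distance from the edge and by normal direction. Let $k$ run through the powers of 2 from a large constant $k_0$ up to $k_1$, where $k_1\delta\asymp n$ and $k_1\delta/n$ is small enough. Then $\log k\le C\log N$. Put $\theta_k=\min\{1,k^{0.35}\delta/m\}$.

Choose a partition of unity consisting of the following functions.

- $\eta_0$ is supported in $|\phi|\le k_0\delta$.
- $\eta_\infty$ vanishes within distance $cn$ of $\Gamma$ and has Lipschitz constant $C/n$.
- At each level $k$, there are functions $\eta_\alpha=\chi_k(|\phi|)\,\omega_\alpha(\nu)$. Here $\chi_k$ is supported in $[k\delta/2,2k\delta]$ and has Lipschitz constant $C/(k\delta)$. The $\omega_\alpha$ form a partition of unity on the sphere, have Lipschitz constant $C/\theta_k$, and are supported in caps of radius $\theta_k$ with $c\theta_k$-separated centres $\nu_\alpha$.

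b) Next, we choose almost tangential bonds. Let

$$Z(\nu,t)=\{z\in\mathbb Z^d:0<|z|\le m/2,\ |\nu\cdot z|\le t\}.$$

For $t\ge m/2$, this set consists of all $0<|z|\le m/2$, and by symmetry no line contains more than half of it. For smaller $t$, sort the lattice points of the ball of radius $m/4$ into slabs of thickness $t$ orthogonal to $\nu$, and take differences within the fullest slab. This gives

$$|Z(\nu,t)|\ge c\min\{t,m\}\,m^{d-1}\qquad\text{for }t\ge k_0^{0.35}\delta.\tag{6}$$

Call an index $\alpha$ of level $k$ *singular* if a line through 0 contains more than half of $Z(\nu_\alpha,k^{0.45}\delta)$, and *regular* otherwise. Lemma 2 provides decompositions $\varepsilon=R_\alpha+\sum_{z\in Z_\alpha}\nabla_z^TF_{\alpha,z}$ with $|F_{\alpha,z}|\le b_\alpha$, as follows.

| $\alpha$ | $Z_\alpha$ | Lemma 2 | $b_\alpha\lvert Z_\alpha\rvert$ | bound for $\mathrm ER_\alpha(i)^2$ |
|---|---|---|---|---|
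| regular | $Z(\nu_\alpha,k^{0.45}\delta)$ | b), $r=k$ | $C\log k$ | $Ck^{-2}$ |
| singular | $Z(\nu_\alpha,k^{0.35}\delta)$ | a), $r=\lceil k^{0.6}\rceil$ | $Ck^{0.3}\sqrt{\log k}$ | $Ck^{-0.6}$ |
| $\infty$ | all $0<\lvert z\rvert\le m/2$ | b), $r=n$ | $C\log n$ | $Cn^{-2}$ |

Singular indices occur only if $k^{0.45}\delta<m/2$. By (6), $\lambda|Z_\alpha|/m^d$ is therefore at least $c\min\{k^{0.45},\lambda\}$, $ck^{0.35}$ and $c\lambda$ in the three cases. As $w_z\ge c\lambda/m^d$ on $Z_\alpha$, we get $b_\alpha\le w_z$ for all $z\in Z_\alpha$, provided $k_0$ and $C_0$ are large.

Let $\alpha$ have level $k$, and write $Z_\alpha=Z(\nu_\alpha,t)$. If $\eta_\alpha(i)>0$ and $z\in Z_\alpha$, then (3) gives

$$|\phi(i\pm z^*)-\phi(i)|\le t+m\theta_k+Cm^2/n\le Ct\le k\delta/4.$$

So these bonds are not crossing, and the same is clear for $\alpha=\infty$. Moreover, $\nabla_z^T\eta_\alpha$ vanishes outside

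$$U_\alpha=\{k\delta/4\le|\phi|\le3k\delta,\ |\nu-\nu_\alpha|\le C\theta_k\},$$

and the sets $U_\alpha$ have bounded overlap. Finally,

$$|\nabla_z^T\eta_\alpha|\le C\frac t{k\delta}+C\frac m{n\theta_k}\le C\Big\{\frac t{k\delta}+k^{-0.35}\lambda g+g\,1_{\{\theta_k=1\}}\Big\}.$$

Together with the table and $\log k\le C\lambda$, this yields

$$b_\alpha\sum_{z\in Z_\alpha}|\nabla_z^T\eta_\alpha|\le C(y_\alpha+\lambda g)1_{U_\alpha},\qquad y_\alpha=\begin{cases}k^{-0.55}\log k,&\alpha\text{ regular},\\k^{-0.3},&\alpha\text{ singular}.\end{cases}\tag{7}$$

For $\alpha=\infty$, the left-hand side is at most $Cg\log n\le C\lambda g$.

c) In the following sums, $\alpha=\infty$ is included and $\alpha=0$ is not. Put $B_z=\sum_{\alpha:z\in Z_\alpha}b_\alpha\eta_\alpha\le w_z$. Define $\tilde q$ by

$$w_z\tilde q_z=w_zq_z+\sum_{\alpha:z\in Z_\alpha}\eta_\alpha G_{\alpha,z},\qquad G_{\alpha,z}=F_{\alpha,z}-b_\alpha q_z,$$

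with $\tilde q_z=q_z$ if $w_z=0$. The right-hand side has modulus at most $(w_z-B_z)+B_z$, so $\tilde q$ is a field. By b), it equals $q$ on crossing bonds. The product rule gives

$$\varepsilon-D\tilde q=\eta_0\varepsilon+\sum_\alpha\eta_\alpha R_\alpha-\sum_\alpha\sum_{z\in Z_\alpha}G_{\alpha,z}(\cdot-z^*)\,\nabla_z^T\eta_\alpha-\sum_z(w_z-B_z)\nabla_z^Tq_z.$$

By (7) and $|G_{\alpha,z}|\le2b_\alpha$, the asserted inequality holds with

$$Y=\eta_0|\varepsilon|+\sum_\alpha\eta_\alpha|R_\alpha|+C\sum_{\alpha\ne\infty}y_\alpha1_{U_\alpha}.$$

d) It remains to count pixels. We use Lemma 1 a) with $\rho=C_1m$, so that its remainder is at most $C\delta n^{d-1}$. The layer $|\phi|\le3k\delta$ contains at most $Ck\delta n^{d-1}$ pixels.

Let $\alpha$ be singular, $t=k^{0.45}\delta$ and $M=tm^{d-1}\ge k^{0.45}$. By (6), $Z(\nu_\alpha,t)$ contains a multiple $ja$ of a lattice vector $a\ne0$ with $j\ge cM$. Hence $|a|\le Cm/M$, and $|\nu\cdot a|\le Ct/M=Cm^{1-d}$ whenever $|\nu-\nu_\alpha|\le Ct/m$. By (5), all such $\nu$ together have measure at most $CM^{1-d}\le Ck^{-0.45}$. Since $\theta_k+\rho/n\le Ct/m$, the singular $U_\alpha$ of level $k$ contain at most $Ck^{0.55}\delta n^{d-1}$ pixels in total. Consequently,

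$$\mathrm E\|Y\|^2\le C\delta n^{d-1}\Big\{k_0+\sum_k\big(k^{-0.1}\log^2k+k^{-0.05}\big)\Big\}+Cn^{d-2}.$$

The sum runs over powers of 2 and is bounded, and $\delta\ge1/n$. ∎

We now need a field without defect. It is a discrete counterpart of the certificates used in the continuous theory (compare Chambolle et al. [2]). Call $i+z\mathbb Z$ a *chain*, and a maximal segment of a chain on which $\mu$ is constant a *run*. Let $\Lambda_z(i)\le\infty$ be the number of points of the run containing $i$.

**Lemma 3** *There is a field $q^0$ with $\Delta(q^0)=0$, $|\nabla_z^Tq_z^0(i)|\le2/\Lambda_z(i)$ and $\|P(q^0)\|\le C\lambda g\sqrt N$.*

**Proof:** Set $q_z^0=\operatorname{sign}\nabla_z\mu$ on crossing bonds. Along each chain, interpolate linearly between consecutive crossing bonds, and continue by constants beyond the first and the last. On chains without crossing bonds, put $q_z^0=0$. The first two assertions follow.

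Let $|z|\le m$. Pixels with $\Lambda_z(i)\ge cn/|z|$ contribute at most $C|z|^2n^{d-2}$ to $\|\nabla_z^Tq_z^0\|^2$. A shorter run begins and ends at the same surface, so by convexity it is the intersection of its chain with some $A_l$. If it has $\Lambda$ points, it contributes at most $4/\Lambda$.

At most $C|z|n^{d-2}$ chains have a chord of depth in $[s,s+1)$. Indeed, each of them has exactly one point in a prism of height $|z|$ over the corresponding shell of the projection of $A_l$. By (4), their runs have $\Lambda\ge c\sqrt{ns}/|z|$. Thus the short runs contribute at most

$$C|z|n^{d-2}\Big\{1+\sum_{1\le s\le Cn}\frac{|z|}{\sqrt{ns}}\Big\}\le C|z|^2n^{d-2}.$$

The last assertion follows from the triangle inequality and $\sum_zw_z|z|\le C\lambda m$. ∎

The next result shows that the thickness $\delta$ in Proposition 1 cannot be reduced. For later use, we include binary images.

**Proposition 2** *Let $\mathbf u$ minimize (2) over $\mathbb R^I$, or let $\mu=1_{A_1}$ and let $\mathbf u$ minimize (2) over $\{0,1\}^I$. If $\delta\ge C_2n^{-(d-1)/(d+1)}$, then*

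$$\mathrm E\|\mathbf u-\mu\|^2\ge c\min\{\delta,n\}\,n^{d-1}.$$

*The condition holds whenever $\lambda g\le c_1$, for a small enough constant $c_1$.*

**Proof:** If $\lambda g\le c_1$, then $\delta\ge\max\{m^{1-d},m^2/(c_1n)\}\ge(c_1n)^{-(d-1)/(d+1)}$. This proves the last statement.

a) If $\delta<1$, take $S$ from Corollary 1 with $\tau=\delta$, so that $1<\ell\le m$. Otherwise, let $S$ consist of all pixels of $A_1$ within distance $\min\{\delta+2\sqrt d,cn\}$ of $\partial A_1$. In both cases, $|S|\ge c\min\{\delta,n\}n^{d-1}$.

Put $M=\delta m^{d-1}=1+m^d/\lambda$, which equals $(m/\ell)^{d-1}$ in the first case. By comparing volumes, a ball of radius $m$ contains at most $CM$ points of $S$. For $i\in S$, the vectors $0<|z|\le m$ with $i\pm z\in A_1$ lie in the slab $|\nu(i)\cdot z|\le\phi(i)$, so there are at most $CM$ of them too. There are none if $M<2$, since then $\delta<1$ and $m<2\ell$. As $w_z\le C\lambda/m^d$, we obtain

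$$\sum_{z:\,i\pm z\in A_1}w_z\le C\quad(i\in S),\qquad\sum_{i\in S}\min\{1,w_{j-i}\}\le C\quad(j\in I).\tag{8}$$

b) By symmetry, assume $\beta_1>0$. Call $j$ *wrong* if $|u_j-\mu_j|\ge\beta_1/2$, and let $W_i$ be the sum of $w_{j-i}$ over all wrong $j$. Suppose that $i\in S$ is not wrong. Optimality with respect to the single coordinate $u_i$ implies

$$\mu_i-\frac{\beta_1}2-f_i\le2\sum_zw_zs_z,$$

where $s_z\le1$, and $s_z=-1$ if $u_{i+z}<u_i$. In the real-valued case, this follows from the subgradient equation $u_i-f_i=2\sum_zw_zs_z$. In the binary case, it follows by comparison with $u_i=0$, taking $s_z=2u_{i+z}-1$.

If $|z|\le m$ and $i+z\notin A_1$ is not wrong, then $u_{i+z}<u_i$. Pairing $z$ with $-z$ and using (8), we get $-\varepsilon_i\le C+4W_i$. So, for any $i\in S$, the event $\varepsilon_i<-C-4$ forces $i$ to be wrong or $W_i\ge1$. This event has a fixed positive probability. Hence, by (8),

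$$c|S|\le\mathrm E\sum_{j\text{ wrong}}\Big\{1+\sum_{i\in S}\min\{1,w_{j-i}\}\Big\}\le C\,\mathrm E\|\mathbf u-\mu\|^2.\qquad∎$$

Combining these results, we obtain the order of the mean-square error.

**Theorem 2.1** *Assume (1), (A1), (A2) and $2/n\le g\le g_0$. Let $\mathbf u$ minimize (2) over $\mathbb R^I$, and put*

$$r_N(g,\lambda)=\lambda^2g^2+\frac g\lambda+\frac1{Ng^{d-1}}.$$

*Then, for all large enough $N$,*

*i) $\operatorname{mse}\mathbf u\le C\,r_N(g,\lambda)$ if $C_0\log N\le\lambda\le1/g$,*

*ii) $\operatorname{mse}\mathbf u\ge c\min\{1,r_N(g,\lambda)\}$ for all $\lambda>0$.*

**Proof:** Put $\mathbf v=\mathbf u-\mu$.

i) Apply Proposition 1 to $q^0$. Then $D\tilde q$ and $\mathbf f-\mathbf u$ are subgradients of $J$ at $\mu$ and $\mathbf u$, respectively. Monotonicity of the subdifferential gives $\langle\varepsilon-\mathbf v-D\tilde q,\mathbf v\rangle\ge0$, and thus the familiar bound $\|\mathbf v\|\le\|\varepsilon-D\tilde q\|$ (compare Oymak and Hassibi [16]). By Lemma 3, $\mathrm E\|\mathbf v\|^2\le C(\delta n^{d-1}+\lambda^2g^2N)$.

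ii) For $|z|\le m$, a chain contains at most $Cn/|z|$ pixels of $A_1$. Hence at least $c|z|n^{d-1}$ chains cross $\partial A_1$, and $J(\mu)\ge c\lambda gN$. Since $J$ is homogeneous of degree one, $\langle\mathbf f-\mathbf u,\mathbf u\rangle=J(\mathbf u)$. By Lemma 3,

$$\langle\varepsilon-\mathbf v,\mu+\mathbf v\rangle=J(\mathbf u)\ge J(\mu)+\langle Dq^0,\mathbf v\rangle\ge c\lambda gN-C\lambda g\sqrt N\,\|\mathbf v\|.$$

We drop $-\|\mathbf v\|^2$ on the left, take expectations and apply the Cauchy-Schwarz inequality. This gives $(1+\lambda g)\sqrt{\operatorname{mse}\mathbf u}\ge c\lambda g$. The assertion follows directly if $\lambda g>c_1$, and together with Proposition 2 otherwise. ∎

## 3 Applications

We first use Theorem 2.1 to choose the tuning parameters, and then turn to the recovery of shapes.

**Corollary 2** *Under the assumptions of Theorem 2.1:*

*i) The infimum of $\operatorname{mse}\mathbf u$ over $2/n\le g\le g_0$ and $\lambda>0$ is of order $N^{-4/(3d+1)}$. This order is attained if and only if*

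$$g\asymp N^{-3/(3d+1)},\qquad\lambda\asymp N^{1/(3d+1)}.$$

*ii) If $ng$ stays bounded, the infimum over $\lambda$ is of order $N^{-1/d}$.*

**Proof:** Suppose that $r_N(g,\lambda)\le r$. Then $g^4=(\lambda g)^2(g/\lambda)^2\le r^3$ and $g^{d-1}\ge1/(Nr)$, so $r\ge N^{-4/(3d+1)}$. If $r$ is of this order, these inequalities and $g/r\le\lambda\le\sqrt r/g$ determine the orders of $g$ and $\lambda$. The resulting values lie in the range of Theorem 2.1 i). For ii), the last term of $r_N$ is of order $1/n$, and it dominates for $\lambda=C_0\log N$. ∎

From now on, let $d=2$ and $\mu=1_A$, with $A$ as in (A2). Let $\hat{\mathbf u}$ minimize (2) over $\{0,1\}^I$. It can be computed by one minimum cut (Greig et al. [7]), and its mean-square error is the expected fraction of misclassified pixels. As no contrast can be lost, only large values of $P_i(q)$ matter.

**Lemma 4** *If $C_0\log N\le\lambda\le c_2/g$, with $c_2$ small enough, then every deterministic field $q$ satisfies*

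$$\mathrm E\|\hat{\mathbf u}-\mu\|^2\le C\Big\{\delta n+\Delta(q)+\sum_{i\in I}\big(P_i(q)-\tfrac18\big)_+\Big\}.$$

**Proof:** Let $\mathbf v=\hat{\mathbf u}-\mu$, so that $|v_i|=v_i^2\le1$, and take $\tilde q$ from Proposition 1. We have $Q(\hat{\mathbf u})\le Q(\mu)$ and $J(\hat{\mathbf u})-J(\mu)\ge\langle D\tilde q,\mathbf v\rangle-\Delta(q)$. Hence

$$\begin{aligned}\tfrac12\|\mathbf v\|^2&\le\Delta(q)+\langle\varepsilon-D\tilde q,\mathbf v\rangle\\&\le\Delta(q)+\|Y\|\,\|\mathbf v\|+\big(Cc_2+\tfrac18\big)\|\mathbf v\|^2+\sum_i\big(P_i(q)-\tfrac18\big)_+.\end{aligned}$$

For $Cc_2\le\frac18$, the assertion follows. ∎

A new source of error now appears. A neighbourhood contains many multiples of each short lattice vector, and their weights add up. As a result, the estimate flattens the edge where its tangent is parallel to such a vector. We call $a\in\mathbb Z^2$ *primitive* if $\gcd(a)=1$. Sums over $a$ below run over the primitive vectors with $|a|\le m$.

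**Theorem 3.1** *Under the assumptions of Theorem 2.1, let $d=2$ and $\mu=1_A$.*

*i) If $C_0\log N\le\lambda\le c_0/(g\log N)$, with $c_0$ small enough, then*

$$\operatorname{mse}\hat{\mathbf u}\asymp\frac{\lambda^3}{N^{3/2}}+\frac g\lambda+\frac1{Ng}.$$

*ii) The infimum of $\operatorname{mse}\hat{\mathbf u}$ over all $2/n\le g\le g_0$ and $\lambda>0$ is of order $N^{-9/14}$. This order is attained for $g=N^{-5/14}$, $\lambda=N^{2/7}$.*

**Proof:** a) For the upper bound, we apply Lemma 4 to $q^0$. Outside $A$, all runs are infinite, so $P_i(q^0)=0$. For $i\in A$, we have $\Lambda_{ja}(i)\ge\Lambda_a(i)/(2j)$. Summing over $1\le j\le m/|a|$ gives

$$P_i(q^0)\le C\lambda\sum_a\frac1{|a|^2\Lambda_a(i)}.\tag{9}$$

The pixel $i$ lies in a disc of radius $cn$ contained in $A$. Let $e$ be a unit vector along a diameter through $i$. The chord of this disc through $i$ in direction $a$ has length at least $cn|e\cdot a|/|a|$. Hence $|a|^2\Lambda_a(i)\ge cn|e\cdot a|$.

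Order the primitive vectors as $\pm a_1,\pm a_2,\dots$ by increasing $|e\cdot a|$. For $j\ge2$, the vectors $\pm a_1,\dots,\pm a_j$, taken in angular order, form with the origin $2j$ non-overlapping lattice triangles. Each has area at least $\frac12$, and all lie in a rectangle of area $4m|e\cdot a_j|$. Thus $|e\cdot a_j|\ge j/(4m)$. The terms of (9) with $j\ge2$ therefore sum to at most $C\lambda g\log m\le\frac1{16}$.

Only the terms for $\pm a_1$ remain. With $k_a=C\lambda/|a|^2$, it follows that

$$\big(P_i(q^0)-\tfrac18\big)_+\le\sum_a\frac{k_a}{\Lambda_a(i)}\,1_{\{\Lambda_a(i)\le k_a\}}.$$

When we sum over $i$, each run with at most $k_a$ points contributes $k_a$. Its chord has length at most $2k_a|a|$, and hence depth at most $Ck_a^2|a|^2/n$ by (4). Lattice lines in direction $a$ are $1/|a|$ apart, so there are at most $2+Ck_a^2|a|^3/n$ such runs. Therefore

$$\sum_i\big(P_i(q^0)-\tfrac18\big)_+\le C\sum_a\Big\{\frac\lambda{|a|^2}+\frac{\lambda^3}{n|a|^3}\Big\}\le C\Big\{\lambda\log m+\frac{\lambda^3}n\Big\}.$$

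Since $\lambda\log m\le2\lambda\sqrt m\le\lambda^3/n+nm/\lambda$, the upper bound in i) follows.

b) Next we show that, for a large enough constant $C_3$,

$$\lambda\ge C_3\max\{\sqrt n,\,m\log n\}\quad\text{implies}\quad\mathrm E\|\hat{\mathbf u}-\mu\|^2\ge c\,\frac{\min\{\lambda,n\}^3}n.\tag{10}$$

Put $b=c_3\min\{\lambda,n\}$, where the small constant $c_3$ is chosen before $C_3$. Choose $y$ such that the cap of $A$ above the horizontal line at height $y$ has width $b$. Its height is of order $b^2/n$, which is large if $C_3$ is. So it contains at least $cb^3/n$ pixels. We show that, with high probability, all of them are misclassified.

Let $B=\{i:\hat u_i=1,\ i_2>y\}$. For integers $1\le j\le m/2$, split $B$ into maximal progressions with step $(j,0)$. Let $n_j$ be their number, and let $\bar n$ be the mean of the $n_j$.

Now set $\hat{\mathbf u}$ to zero on $B$. On a chain which is not horizontal, this clears a half-line and does not increase the number of jumps. On the chains with step $(j,0)$, it removes $2n_j$ jumps. By optimality of $\hat{\mathbf u}$,

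$$c\frac\lambda m\bar n\le\sum_{i\in B}\big(f_i-\tfrac12\big)=|B\cap A|+\sum_{i\in B}\big(\varepsilon_i-\tfrac12\big).\tag{11}$$

We have $\mathrm E\exp\{(\varepsilon_i-\frac12)/\sigma^2\}=1$, and $I$ contains at most $n^4$ horizontal progressions. So, with probability at least $1-1/n$, the sum of $\varepsilon_i-\frac12$ over each of them is at most $5\sigma^2\log n$. On this event, the last sum in (11) is at most $5\sigma^2\bar n\log n$ and can be absorbed into the left-hand side.

A progression with step $(j,0)$ has at most $1+b/j$ points in the cap. Hence $\bar n\ge c\min\{1,m/b\}\,|B\cap A|$, and (11) yields

$$c\min\{\lambda/m,\lambda/b\}\,|B\cap A|\le|B\cap A|.$$

For small $c_3$ and large $C_3$, this forces $B\cap A=\emptyset$, which proves (10).

c) In the range of i), Proposition 2 gives $\mathrm E\|\hat{\mathbf u}-\mu\|^2\ge c\delta n$. If $\lambda\le C_3\sqrt n$, then $\lambda^3/n\le Cn/\lambda\le C\delta n$, and we are done. Otherwise, $\lambda/m=\lambda^2/(n\lambda g)\ge C_3\log n$ and $\lambda\le n$, so (10) supplies the missing term.

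For ii), the upper bound follows from i). If $\delta\ge n^{-2/7}$, Proposition 2 gives $\mathrm E\|\hat{\mathbf u}-\mu\|^2\ge cn^{5/7}$. If $\delta<n^{-2/7}$, then $m>n^{2/7}$ and $\lambda>mn^{2/7}>n^{4/7}$, and (10) gives the same bound. Finally, $n^{5/7}/N=N^{-9/14}$. ∎

The proof suggests a remedy. A bond with step $ja$ crosses an edge about $j$ times as often as one with step $a$, but this extra length is not needed in Lemma 2. We therefore keep the weights and shorten the bonds. Let $\mathbf u^*$ minimize

$$\frac12\|\mathbf u-\mathbf f\|^2+\sum_{z\ne0}w_z\sum_i|u_{i+z^*}-u_i|,\qquad z^*=\frac z{\gcd(z)},\tag{12}$$

over $\{0,1\}^I$. Two pixels are now compared only if no other pixel lies on the segment between them. We use primitive vectors of length up to order $n^{1/3}$, the scale familiar from Jarník's extremal lattice polygons [10].

For $\kappa>4$, let $\mathcal A_\kappa$ be the class of convex bodies in $[\frac18,\frac78]^2$ with $C^2$-boundary and curvature in $[1/\kappa,\kappa]$, in the original units.

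**Theorem 3.2** *Assume (1) with $d=2$ and $\mu=1_A$, and let (A1) hold. Take $g=\gamma N^{-1/3}$ and $\lambda=Ng^2$, where $\gamma>0$ is a small enough constant depending on $\kappa,\sigma,L$. Then, for all large enough $N$,*

$$cN^{-2/3}\le\inf_{\tilde{\mathbf u}}\sup_{A\in\mathcal A_\kappa}\operatorname{mse}\tilde{\mathbf u}\le\sup_{A\in\mathcal A_\kappa}\operatorname{mse}\mathbf u^*\le\frac C\gamma N^{-2/3},$$

*where the infimum is over all estimates.*

**Proof:** a) We have $m=\gamma n^{1/3}$, $\lambda=m^2$, $\delta=2/m$ and $\lambda g=m^3/n=\gamma^3$. So Lemma 4 applies to (12), uniformly over $\mathcal A_\kappa$. The vectors $z$ with $z^*=a$ have total weight at most $Cm/|a|$.

Let $T$ denote truncation to $[-1,1]$. Let $0\le\zeta\le1$ be supported well inside the tube of (3), equal 1 within distance $cn$ of $\Gamma$, and have Lipschitz constant $C/n$. We use the field

$$q_z(i)=\zeta(i)\,T\big(m^2\,\nu(i)\cdot z/|z|\big).$$

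Call $a$ *tangential* at $i$ if $|\nu(i)\cdot a|\le C_4|a|/m^2$, with $C_4$ large. Two non-parallel lattice vectors of length at most $m$ form an angle whose sine is at least $m^{-2}$. So only a bounded number of primitive vectors are tangential at $i$.

Let $z^*=a$. By (3), $|\nabla_z^Tq_z(i)|\le Cm^2|a|/n$ in all cases. If $a$ is not tangential, the truncated factor has the same value at $i$ and $i-a$, because $m/n\le m^{-2}$. The bound then improves to $C|a|/n$. Summing over the at most $Cm^2$ primitive vectors gives $P_i(q)\le Cm^3/n=C\gamma^3\le\frac18$.

On a crossing bond $(i,i+a)$ which is not tangential, (3) shows that $q_z=\operatorname{sign}\nabla_z\mu$. The other crossing bonds meet $\Gamma$ where its tangent forms an angle of at most $Cm^{-2}$ with $a$. These points form two arcs of length at most $Cn/m^2$, whose extent orthogonal to $a$ is at most $Cn/m^4$. The arcs meet at most $C(1+n|a|/m^4)$ lattice lines in direction $a$, and each line carries at most two crossing bonds. Hence

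$$\Delta(q)\le C\sum_a\frac m{|a|}\Big(1+\frac{n|a|}{m^4}\Big)\le C\Big(m^2+\frac nm\Big)\le C\frac nm.$$

Lemma 4 now gives $\operatorname{mse}\mathbf u^*\le C/(nm)=C\gamma^{-1}N^{-2/3}$.

b) For the lower bound, apply Corollary 1 to the centred disc of radius $n/4$, with $\tau=C_2n^{-1/3}$. For any fixed $H$, thinning the resulting set leaves at least $c_Hn^{2/3}$ pixels of the disc which are $Hn^{1/3}$-separated and lie within distance $\tau$ of the circle.

At each of them, we may reduce the radial function by a smooth bump of height $2\tau$, supported on an arc of length $Hn^{1/3}/2$. The bumps have disjoint supports and change the curvature by at most $C/(H^2n)+o(1/n)$. For large $H$, all their combinations therefore give sets in $\mathcal A_\kappa$.

The bumps remove disjoint nonempty sets of pixels. By Lemma 1 a) with $t=2\tau$ and $\rho=1/\tau$, these sets contain at most $Cn^{2/3}$ pixels in total. So at least half of the bumps remove only a bounded number of pixels each, and we keep only those. Switching one of them changes the law of the data by a bounded Kullback-Leibler divergence. Assouad's lemma ([17], Theorem 2.12) shows that every estimate has $\mathrm E\|\tilde{\mathbf u}-\mu\|^2\ge cn^{2/3}$ for one of these sets. ∎
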